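# On Fixed-Rate Masked Pre-training and Its Implicit Latent Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of masked pre-training recovers the log-marginal likelihood when it is summed over all mask sizes. BERT-style training, however, uses one mask size and a network whose predictions need not come from any joint distribution. We show that this objective is variational inference in an explicit latent variable model with conditionally independent tokens. For every data distribution, we construct an encoder for which the expected fixed-rate score of every network equals the evidence lower bound, up to scale and a constant that does not depend on the network. At the optimum, the bound misses the best attainable log-likelihood by an amount between $\tau$ and $O(\tau/\rho^2)$. Here $\rho$ is the masking rate and $\tau$ is the dependence left among the masked tokens once the visible ones are known. The order $\rho^{-2}$ is optimal, and the constants do not depend on the sequence length, the vocabulary or the information carried by the latent variable. This yields a finite de Finetti theorem without exchangeability. A second construction shows that the prior of such a latent variable accounts for all of the likelihood that joint masked prediction fails to control.

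## 1 Introduction

Masked pre-training (MPT) hides a random subset of the tokens of an observation and fits a network to predict them (Devlin et al., 2019; He et al., 2022). Moreno-Muñoz, Recasens and Hauberg (2023) proposed a Bayesian reading of its success. They proved that the scores of a probabilistic model, summed over all mask sizes, give its log-marginal likelihood (LML). From experiments, they also argued that a single masking rate maximizes the LML up to a constant bias, and they hypothesized that large masked models implicitly integrate out a latent variable.

These last two claims do not follow from the identity. A transformer has no designated latent variable, and its conditionals may be incompatible with each other. Even for a coherent model, one masking rate does not determine the likelihood. If a model generates $00\cdots0$ with probability $\alpha$ and $11\cdots1$ otherwise, then every $\alpha\in(0,1)$ predicts masked tokens perfectly as soon as one token is visible. This leaves a basic question: *Is there a latent variable model whose marginal likelihood is optimized by fixed-rate masked pre-training, and what is its latent variable?*

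**In this paper**, we construct such a model for every data distribution. The masked network is its decoder, and the tokens are independent given the latent variable. The fixed-rate score is exactly the reconstruction term of the evidence lower bound (ELBO). The other term is constant during training, and it equals the bias of the optimal score plus a gap. We determine this gap, up to a factor that depends only on the masking rate: it is the error made by treating the masked tokens as independent given the visible ones (Theorem 1). We then show that joint masked prediction controls the likelihood of any model up to the distribution of such a latent variable (Theorem 2). Neither result assumes that the data have latent structure or satisfy a mixing condition.

**Our proof** encodes an observation by repeatedly masking and refilling it along a binary tree. The resulting code may contain a large amount of information, so we do not estimate that information directly. We ask instead what one refill reveals about one block of the input to an observer who knows all the other blocks. This is at most a pairwise conditional mutual information, and summing these terms gives a gap that does not grow with the size of the latent variable.

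## 2 Masked pre-training at a fixed rate

Let $X=(X_1,\dots,X_D)$ have distribution $p$ on a product of finite alphabets. All auxiliary variables are finite-valued, except in the Gaussian example of Sec. 3.1, and logarithms are natural. The mask $\mathcal M$ is a uniformly random set of $M$ positions, $\mathcal R$ is its complement, and $\rho=M/D$. A *context* $x_{\mathcal R}$ records both the visible positions and their values.

A *network* is any family of positive distributions $q_\theta(x_i\mid x_{\mathcal R})$, $i\notin\mathcal R$. No compatibility between them is required. Its score is

$$
\mathcal S_\theta(x;M)=\frac1M\,\mathbb E_{\mathcal M}\sum_{i\in\mathcal M}\log q_\theta(x_i\mid x_{\mathcal R}).
$$

The smallest possible expected loss, and the excess loss of the network, are

$$
\ell_M=\frac1M\,\mathbb E_{\mathcal M}\sum_{i\in\mathcal M}H(X_i\mid X_{\mathcal R}),
\qquad
\varepsilon(\theta)=-\mathbb E\,\mathcal S_\theta(X;M)-\ell_M\ \ge 0 .
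$$

The numbers $\ell_1\le\dots\le\ell_D$ form the MPT curve of the data. In expectation, the identity of Moreno-Muñoz et al. (2023) reads $H(X)=\sum_{u=1}^D\ell_u$.

Write $\mathrm{TC}(X_S\mid U)=\sum_{i\in S}H(X_i\mid U)-H(X_S\mid U)$ for the conditional total correlation. It is the average KL divergence of the conditional law of $X_S$ from the product of its marginals. For a fixed $M$, we define the *bias* and the *factorization error*

$$
B=H(X)-D\ell_M,
\qquad
\tau=\mathbb E_{\mathcal M}\,\mathrm{TC}(X_{\mathcal M}\mid X_{\mathcal R})=\sum_{u=1}^{M}(\ell_M-\ell_u). \tag{1}
$$

The bias compares the area under the whole curve with the rectangle of height $\ell_M$. The factorization error involves only mask sizes up to $M$. It is the cost of replacing $\log p(x_{\mathcal M}\mid x_{\mathcal R})$ by a sum over tokens, as the MPT objective does.

Throughout, $2\le M\le D$ and

$$
N=\big\lceil D/\lfloor M/2\rfloor\big\rceil .
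$$

We always have $N\le4/\rho$, and $N=2/\rho$ when $M/2$ is an integer that divides $D$.

## 3 A latent variable perspective, theory, and analysis

We look for a model in which the tokens are independent given a latent variable $z$, as in probabilistic PCA or a standard variational autoencoder. Without this restriction, every distribution is trivially a latent variable model.

**The network as a decoder.** A *context encoder* is a kernel $e(z\mid x)$, together with maps $c_1,\dots,c_D$ from codes to contexts, with the following property. If $X\sim p$ and $Z\sim e(\cdot\mid X)$, then for every $i$ the pair $(X_i,c_i(Z))$ has the law of $(X_i,X_{\mathcal R})$ given $i\in\mathcal M$. Any network and any prior $\pi$ then define the model

$$
p_{\theta,\pi}(x)=\sum_z\pi(z)\prod_{i=1}^Dq_\theta\big(x_i\mid c_i(z)\big),
$$

whose LML is bounded below by

$$
\mathrm{ELBO}_{\theta,\pi}(x)=\mathbb E_{z\sim e(\cdot\mid x)}\sum_{i=1}^D\log q_\theta\big(x_i\mid c_i(z)\big)-\mathrm{KL}\big(e(\cdot\mid x)\,\|\,\pi\big).
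$$

Write $p_Z$ for the law of $Z$. The *gap* of a latent variable is

$$
\Gamma=D\ell_M-H(X\mid Z)=I(X;Z)-B. \tag{2}
$$

With the optimal network and the prior $p_Z$, the expected ELBO is $-H(X)-\Gamma$. No model has expected LML above $-H(X)$, so $\Gamma$ measures how much the bound loses. Context encoders are easy to find, since one can store true contexts of $x$. But a code that reveals $x$ has $\Gamma=D\ell_M$, even when the tokens are independent. The problem is to make $\Gamma$ small.

**Recursive masking and refilling.** To *refill* a set $F$ in a sequence $s$ is to replace $s_F$ by a fresh draw from the conditional law $p(\cdot\mid s_{F^c})$. Our encoder uses only this operation.

> **Algorithm 1.** Input: an observation $x$.
>
> 1. Partition the positions uniformly at random into folds $F_1,\dots,F_N$ of fixed sizes $1\le b_k\le\lfloor M/2\rfloor$. For each $k$, draw $\mathcal R_k$ uniformly among the subsets of $F_k^c$ of size $D-M$.
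> 2. Call $\mathrm{Rec}(\{1,\dots,N\},x)$, where $\mathrm{Rec}(J,s)$ acts as follows.
>    - If $J=\{k\}$, let $W^k$ be $s$ with fold $k$ deleted.
>    - Otherwise, split $J$ into its first $\lfloor|J|/2\rfloor$ elements $J_1$ and the rest $J_2$. In one copy of $s$, refill the folds of $J_2$ in increasing order and pass the result to $\mathrm{Rec}(J_1,\cdot)$. In a second copy, refill the folds of $J_1$ in increasing order and pass the result to $\mathrm{Rec}(J_2,\cdot)$.
> 3. Return $z=(F_k,\mathcal R_k,W^k_{\mathcal R_k})_{k\le N}$, and set $c_i(z)=W^k_{\mathcal R_k}$ for $i\in F_k$.

The code consists of $N$ masked rewritings of the input, in which every token has been resampled. Our main result is the following.

> **Theorem 1.** For every distribution $p$ and every $2\le M\le D$, Algorithm 1 is a context encoder whose gap satisfies
> $$\tau\ \le\ \Gamma\ \le\ \tfrac32N^2\,\tau. \tag{3}$$
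> For every network and every prior,
> $$\mathbb E\log p_{\theta,\pi}(X)\ \ge\ \mathbb E\,\mathrm{ELBO}_{\theta,\pi}(X)=D\,\mathbb E\,\mathcal S_\theta(X;M)-(B+\Gamma)-\mathrm{KL}(p_Z\|\pi). \tag{4}$$
> In particular,
> $$\mathrm{KL}(p\,\|\,p_{\theta,\pi})\ \le\ D\,\varepsilon(\theta)+\tfrac32N^2\tau+\mathrm{KL}(p_Z\|\pi). \tag{5}$$
>
> *Proof: Appendix A.*

Only the score depends on $\theta$ on the right of (4). Fixed-rate MPT is therefore ELBO maximization over the decoder, with the encoder held fixed. The bias also acquires a meaning: up to $\Gamma$, it is the information $I(X;Z)$ carried by the latent variable. If $\tau=0$ and $\pi=p_Z$, an optimal masked predictor attains the largest expected LML of any model.

**The role of the masking rate.** Call a latent variable *accurate* if $\sum_iH(X_i\mid Z)\le D\ell_M$. This says that some factorized decoder reconstructs the data as well as the optimal masked predictor. The code of every context encoder is accurate. Even within this larger class, the order of (3) cannot be improved.

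> **Proposition 1.** Every accurate latent variable has $\Gamma\ge\tau$. For all $2\le M\le D$ and $\eta>0$, there is a distribution with $\tau>0$ for which every accurate latent variable has
> $$\Gamma\ \ge\ (1-\eta)\,\frac{D(D-1)}{M(M-1)}\,\tau .$$
>
> *Proof: Appendix A.4.*

The best distribution-free factor in (3) thus lies between $\rho^{-2}$ and $24\rho^{-2}$, and it is at most $6\rho^{-2}$ when $N=2/\rho$.

**Implicit integration.** De Finetti's theorem derives a latent variable from exchangeability. That variable makes the observations independent, and it can be recovered after some of them are deleted. We measure the failure of these two properties by $\mathrm{TC}(X\mid Z)$ and by

$$
A(Z)=\mathbb E_{\mathcal M}\sum_{i\in\mathcal M}I(X_i;Z\mid X_{\mathcal R}).
$$

The latter is the total amount by which access to $Z$ would improve the prediction of the masked tokens. At a fixed masking rate, a small factorization error is necessary and sufficient for both properties.

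> **Corollary 1.** For every distribution $p$,
> $$\tau\ \le\ \inf_Z\big\{\mathrm{TC}(X\mid Z)+A(Z)\big\}\ \le\ 3N^2\tau. \tag{6}$$
> For the code of any context encoder, both terms are at most $\Gamma$, and
> $$\mathbb E\,\mathrm{KL}\Big(p(x_{\mathcal M}\mid X_{\mathcal R})\,\Big\|\,\sum_zp(z\mid X_{\mathcal R})\prod_{i\in\mathcal M}p(x_i\mid z)\Big)\le\Gamma. \tag{7}$$
> If $U$ is any other latent variable, independent of $Z$ given $X$, then
> $$I(Z;X\mid U)\ \le\ \rho^{-1}\big(\Gamma+\mathrm{TC}(X\mid U)\big). \tag{8}$$
>
> *Proof: Appendix C.1.*

Equation (7) is a precise form of the implicit integration hypothesis: predicting the masked tokens amounts to averaging a factorized likelihood over the posterior of $Z$. Equation (8) shows that $Z$ is nearly minimal. Whatever it knows about the data is also known, up to the stated error, to every variable that makes the tokens independent.

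**What a single rate leaves undetermined.** We now turn to the marginal likelihood of a given coherent model. For distributions $\nu\ll p$, let

$$
\mathcal E(\nu\|p)=\mathbb E_{\mathcal M}\,\mathbb E_{x\sim\nu}\log\frac{\nu(x_{\mathcal M}\mid x_{\mathcal R})}{p(x_{\mathcal M}\mid x_{\mathcal R})} .
$$

Reading $p$ as a model and $\nu$ as the data, this is the excess masked loss when the masked block is scored jointly. The shortfall in expected LML is $\mathrm{KL}(\nu\|p)$. The example in the introduction shows that the first can vanish while the second is large. In that example the model has the wrong prior on a latent variable. The next theorem shows that this is the only obstruction.

> **Theorem 2.** Every distribution $p$ has a context encoder with $\tau\le\Gamma\le2N^2\tau$ such that, for all $\nu\ll p$,
> $$\mathrm{KL}(\nu_Z\|p_Z)\ \le\ \mathrm{KL}(\nu\|p)\ \le\ \mathrm{KL}(\nu_Z\|p_Z)+2N\,\mathcal E(\nu\|p), \tag{9}$$
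> where $\nu_Z$ is the law of the code of a sample from $\nu$. Conversely, there is a function $\gamma\ge0$ with $\sum_zp_Z(z)\gamma(z)\le\Gamma$ such that, for every prior $\pi\ll p_Z$,
> $$\mathcal E\Big(\sum_z\pi(z)\,p(\cdot\mid z)\,\Big\|\,p\Big)\le\sum_z\pi(z)\gamma(z). \tag{10}$$
>
> *Proof: Appendix B.*

The choice $Z=X$ would satisfy (9) trivially. The point is that (9) holds, with no additive error, for a code that is nearly minimal in the sense of (8). By (10), when $\Gamma$ is small, masked prediction barely notices how the prior is distributed among typical codes. By (9), it controls everything else.

### 3.1 Formal results in tractable models

**Probabilistic PCA.** Theorem 1 also holds for nondegenerate Gaussian data. Consider probabilistic PCA (Tipping and Bishop, 1999) with one factor and loadings of equal magnitude. Appendix D shows that, at a fixed signal-to-noise ratio and a fixed $\rho<1$,

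$$
B=\tfrac12\log D+O(1),\qquad \tau\le\frac{\rho^2}{4(1-\rho)^2}.
$$

The bias diverges with $D$, but the gap stays bounded. At $\rho=15\%$ with $M$ even, we have $N=14$ and $\Gamma<2.3$ nats for the entire observation, whatever its length.

**Large latent variables.** Let $C$ have any distribution on a code of minimum Hamming distance greater than $M$. Let $X_i=(C_i,\xi_i)$, where the $\xi_i$ are independent given $C$, with laws that may depend on all of $C$. Every context determines $C$. Hence $\tau=\Gamma=0$ and $B=H(C)$, which can be proportional to $D$. Theorem 1 is exact here, although the fixed-rate score misses the LML by a constant per token.

### 3.2 Applied theory on pre-trained models

**Encoding with the network.** Algorithm 1 uses the true conditionals. One can instead refill fold $k$ by drawing its tokens independently from $q_\theta(\cdot\mid s_{\mathcal R_k})$. This queries the network only at the mask size on which it was trained. Let $\hat p_Z$ be the law of the resulting code when $X\sim p$.

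> **Proposition 2.** This encoder uses at most $N\lceil\log_2N\rceil$ forward passes, and
> $$\mathrm{KL}(p_Z\|\hat p_Z)\le\lceil\log_2N\rceil\,\big(D\,\varepsilon(\theta)+N\tau\big).$$
>
> *Proof: Appendix C.2.*

Taking $\pi=\hat p_Z$ in (5) gives a model defined by the network and draws from the data. For $D=512$ and $M=76$, encoding takes at most 56 passes.

**Transfer to downstream tasks.** The code of Theorem 2 is chosen without reference to any task. It nevertheless preserves every label that is robust to masking.

> **Corollary 2.** Let $Z$ be the code of Theorem 2 for the data distribution. Let $T$ be any label jointly distributed with $X$, and independent of $Z$ given $X$. Then
> $$H(T\mid Z)-H(T\mid X)\ \le\ 2N\,\big(\mathbb E_{\mathcal M}H(T\mid X_{\mathcal R})-H(T\mid X)\big).$$
>
> *Proof: Appendix C.3.*

If masking the input costs $\delta$ nats of optimal log-loss on a task, then replacing the input by its code costs at most $8\delta/\rho$. The code retains only $B+\Gamma$ nats about the input.

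## 4 Related work

The identity of Moreno-Muñoz et al. (2023) adapts the cross-validation formula of Fong and Holmes (2020). Losses averaged over all mask sizes also give the likelihood bounds of order-agnostic and masked diffusion models (Uria et al., 2014; Sahoo et al., 2024). Chen et al. (2025), Lavenant and Zanella (2025) and Wainwright (2026) express the error of parallel unmasking through the MPT curve, and $\tau$ is the error of one such step. Bengio et al. (2013) and Torroba Hennigen and Kim (2023) derive joint distributions from denoisers or masked models by other means. Hu et al. (2026) split the KL error of a latent masked model into prior mismatch, prediction error and residual dependence for a given encoder. The splitting of the KL term in (4) is standard (Hoffman and Johnson, 2016). Our contribution is an encoder whose gap is controlled for every distribution.

Koehler et al. (2023) and Li et al. (2024) pass from conditional losses to the likelihood under approximate tensorization of entropy. Cai and Shi (2026) show that the required constant can be exponentially large, because masked prediction is insensitive to the weights of separated modes. Theorem 2 is a general converse: modulo a nearly minimal latent variable, the constant is always $O(1/\rho)$. Analyses of representations and transfer such as Lee et al. (2021) and Kong et al. (2023) assume a latent structure, whereas we derive one.

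The closest structure theorem is due to Austin (2020). If the dual total correlation $\mathrm{DTC}=H(X)-D\ell_1$ is at most $\delta^3D$, then $p$ is a mixture, with mutual information at most $\mathrm{DTC}$, of measures within average normalized transport distance $2\delta$ of products. Conditioning and localization methods likewise trade the size of the latent variable against residual correlation (Raghavendra and Tan, 2012; Eldan, 2020). Our error is an unnormalized KL divergence and does not depend on that size. Monotonicity of the curve gives $\tau\le\frac{M-1}{D-M+1}\mathrm{DTC}$, while the second example of Sec. 3.1 has $\tau=0$ and $\mathrm{DTC}=H(C)$.

Wentworth and Lorell (2025) call a variable a *natural latent* if it makes the observations independent and is redundantly encoded in them. They derive minimality and uniqueness when one exists, and (8) is a random-mask version of their argument. Their earlier notes use resampling to produce candidate latent variables (Wentworth and Lorell, 2023). For three variables, related results on extracting common information appear in Makarychev et al. (2002). To our knowledge, an existence criterion such as (6), valid at every masking rate, is new.

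Our proofs borrow three ideas. Conditionally independent copies were used to prove entropy inequalities by Zhang and Yeung (1998). The recursion in Algorithm 1 has the shape of the fast cross-validation scheme of Joulani et al. (2015). The minimization in Appendix B is inspired by the DTC decrement of Austin (2018).

## 5 Discussion and outlook

Fixed-rate masked pre-training optimizes the decoder of a latent variable model. Its bias measures the information in the latent variable, and its factorization error determines how tight the variational bound can be. The part of maximum likelihood that it leaves undone is fitting the prior.

**Limitations.** The results concern population losses, and we report no experiments. The optimal prior depends on the data, as the introductory example shows it must. We do not claim that the hidden activations of a transformer coincide with $Z$. The encoder of Theorem 2 is not computationally explicit, and that theorem uses the joint masked loss. Finally, strong dependence between neighboring words can make $\tau$ proportional to $D$. The upper bound in (3) may then exceed the trivial bound $D\ell_M$, and Proposition 1 shows that a gap proportional to $D$ is unavoidable for factorized decoders.

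**Relevance for large masked models.** The quantity $\tau$ is an area determined by the optimal loss curve at rates up to the training rate. A plateau of that curve therefore certifies latent structure. Since our constants do not depend on the alphabets, the tokens may also be spans, sentences or image patches, which absorbs some local dependence into the tokens themselves.

**Relevance for Bayesian models.** Equation (4) separates variational training into two problems with no shared parameters. One is masked prediction at a single rate, and the other is density estimation on codes. Whether the second can be made easier than modeling the data directly remains open.

## References

- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.
- T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.
- Y. Bengio, L. Yao, G. Alain and P. Vincent. Generalized denoising auto-encoders as generative models. *NeurIPS*, 2013.
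- Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383, 2026.
- S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
- J. Devlin, M.-W. Chang, K. Lee and K. Toutanova. BERT: pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 176, 2020.
- E. Fong and C. Holmes. On the marginal likelihood and cross-validation. *Biometrika*, 107, 2020.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.
- K. He et al. Masked autoencoders are scalable vision learners. *CVPR*, 2022.
- M. Hoffman and M. Johnson. ELBO surgery: yet another way to carve up the variational evidence lower bound. *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.
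- Y. Hu, D. Huang, X. Zhou and J. Huang. Representation-based masked diffusion model. arXiv:2609.12382, 2026.
- P. Joulani, A. György and C. Szepesvári. Fast cross-validation for incremental learning. *IJCAI*, 2015.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- L. Kong et al. Understanding masked autoencoders via hierarchical latent variable models. *CVPR*, 2023.
- H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.
- J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. *NeurIPS*, 2021.
- Y. Li et al. Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. *ICML*, 2024.
- K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.*, 2, 2002.
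- P. Moreno-Muñoz, P. G. Recasens and S. Hauberg. On masked pre-training and the marginal likelihood. arXiv:2306.00520, 2023.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.
- M. Tipping and C. Bishop. Probabilistic principal component analysis. *J. R. Stat. Soc. B*, 61, 1999.
- L. Torroba Hennigen and Y. Kim. Deriving language models from masked language models. *ACL*, 2023.
- M. J. Wainwright. The data geometry of masking diffusion: certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.
- J. Wentworth and D. Lorell. Natural latents: the math. *AI Alignment Forum*, 2023.
- J. Wentworth and D. Lorell. Natural latents: latent variables stable across ontologies. arXiv:2509.03780, 2025.
- Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory*, 44, 1998.

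---

# Appendix

For fixed folds, we write $Y_k=X_{F_k}$ and identify $Y=(Y_1,\dots,Y_N)$ with $X$. The subscripts $-k$ and $-kl$ delete one or two folds, and

$$
\delta_{kl}=I(Y_k;Y_l\mid Y_{-kl}).
$$

Information quantities involving $Y$ are computed for fixed folds. The average over the folds is denoted by $\mathbb E_F$.

## A Proofs of Theorem 1 and Proposition 1

### A.1 Random folds

Let $f(s)=\mathbb E\,H(X_S\mid X_{S^c})$, where $S$ is a uniform set of size $s$. Revealing the tokens of $S$ in uniformly random order gives $f(s)=\ell_1+\dots+\ell_s$. This proves the second formula for $\tau$ in (1). Conditioning reduces entropy, so $\ell_u$ is nondecreasing in $u$. Hence $g(s)=s\ell_M-f(s)$ satisfies

$$
0=g(0)\le g(1)\le\dots\le g(M)=\tau .
$$

Each fold, and each union of two folds, is a uniform set of size at most $M$. Therefore

$$
\mathbb E_FH(Y_k\mid Y_{-k})=b_k\ell_M-g(b_k)\ge b_k\ell_M-\tau. \tag{A.1}
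$$

Since $\delta_{kl}=H(Y_k,Y_l\mid Y_{-kl})-H(Y_k\mid Y_{-k})-H(Y_l\mid Y_{-l})$, we also have

$$
\mathbb E_F\,\delta_{kl}=g(b_k)+g(b_l)-g(b_k+b_l)\le\tau. \tag{A.2}
$$

**Lemma 1.** *Suppose that, given the folds, $(Y_k,W^k)$ has the law of $(Y_k,Y_{-k})$ for every $k$. Draw the sets $\mathcal R_k$ as in Algorithm 1, independently of $(X,W^1,\dots,W^N)$ given the folds. Then any code containing $(F_k,\mathcal R_k,W^k_{\mathcal R_k})_{k\le N}$ defines a context encoder.*

*Proof.* Fix $i$ and let $k(i)$ be its fold. Given the folds and the sets $\mathcal R_k$, the pair $(X_i,c_i(Z))$ has the law of $(X_i,X_{\mathcal R_{k(i)}})$. The set $\mathcal R_{k(i)}$ avoids $i$, and its law is invariant under permutations that fix $i$. It is therefore uniform among the sets of size $D-M$ that avoid $i$. ∎

### A.2 The information revealed by refilling

Fix the folds. A refill preserves the law $p$. By induction, in every call $\mathrm{Rec}(J,s)$ the sequence $s$ has law $p$, and the folds of $s$ that have never been refilled are exactly those in $J$. Taking $J=\{k\}$ shows that Lemma 1 applies, so Algorithm 1 is a context encoder.

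Number the refills $t=1,2,\dots$ in order of execution. Refill $t$ acts on fold $k_t$ of a sequence $S^t$ and draws a value $V_t$. Let $O_t$ be the set of folds of $S^t$, other than $k_t$, that have never been refilled. Both $k_t$ and $O_t$ are deterministic. Write $V=(V_t)_t$.

**Lemma 2.** *For fixed folds,*

$$
H(Y\mid V)\ \ge\ \sum_{l=1}^NH(Y_l\mid Y_{-l})-\sum_t\sum_{l\in O_t}\delta_{k_tl},
\qquad\text{and}\qquad
\sum_t|O_t|\le3\binom N2 .
$$

*Proof.* Fix $t$ and $l$, and put $k=k_t$. Each block $S^t_j$ is either $Y_j$ or a specified one of $V_1,\dots,V_{t-1}$. Given $(Y,V_{<t})$, the value $V_t$ has law $p(\cdot\mid S^t_{-k})$. Moreover, $(V_t,S^t_{-k})$ has the law of $(Y_k,Y_{-k})$. Thus

$$
H(V_t\mid Y,V_{<t})=H(Y_k\mid Y_{-k}).
$$

If $l\notin O_t$, then $S^t_{-k}$ is a function of $(Y_{-l},V_{<t})$. In this case $I(Y_l;V_t\mid Y_{-l},V_{<t})=0$.

If $l\in O_t$, then $S^t_{-kl}$ is still a function of $(Y_{-l},V_{<t})$, so

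$$
H(V_t\mid Y_{-l},V_{<t})\le H(V_t\mid S^t_{-kl})=H(Y_k\mid Y_{-kl}).
$$

Subtracting the two displays gives $I(Y_l;V_t\mid Y_{-l},V_{<t})\le\delta_{kl}$.

The chain rule in $t$ now yields $I(Y_l;V\mid Y_{-l})\le\sum_{t:\,l\in O_t}\delta_{k_tl}$. The first claim follows from

$$
H(Y\mid V)=\sum_lH(Y_l\mid Y_{<l},V)\ge\sum_lH(Y_l\mid Y_{-l},V)=\sum_l\big[H(Y_l\mid Y_{-l})-I(Y_l;V\mid Y_{-l})\big].
$$

For the second claim, let $w(n)$ be the sum of $|O_t|$ over a call with $|J|=n$ and all its descendants. Put $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. In either branch of the call, the $j$-th refill has $|O_t|=n-j$. These terms sum to $\binom n2+n_1n_2$. Since $w(1)=0$, induction gives

$$
w(n)\le3\binom{n_1}2+3\binom{n_2}2+\binom n2+n_1n_2=4\binom n2-2n_1n_2\le3\binom n2 .
$$

The last step uses $2n_1n_2\ge(n^2-1)/2\ge\binom n2$. ∎

### A.3 Completing the proof of Theorem 1

Given the folds, each $W^k$ is a function of $V$, and the sets $\mathcal R_k$ are independent of $(Y,V)$. Hence $H(X\mid Z)\ge\mathbb E_FH(Y\mid V)$. By Lemma 2, (A.1) and (A.2),

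$$
H(X\mid Z)\ge D\ell_M-N\tau-3\binom N2\tau\ge D\ell_M-\tfrac32N^2\tau .
$$

This is the upper bound in (3). The lower bound is proved in A.4.

Since $\Pr(i\in\mathcal M)=M/D$, every context encoder satisfies

$$
\mathbb E\sum_{i=1}^D\log q_\theta\big(X_i\mid c_i(Z)\big)=\sum_{i=1}^D\mathbb E\big[\log q_\theta(X_i\mid X_{\mathcal R})\,\big|\,i\in\mathcal M\big]=D\,\mathbb E\,\mathcal S_\theta(X;M).
$$

Also,

$$
\mathbb E\,\mathrm{KL}\big(e(\cdot\mid X)\,\|\,\pi\big)=I(X;Z)+\mathrm{KL}(p_Z\|\pi)=B+\Gamma+\mathrm{KL}(p_Z\|\pi).
$$

These two identities give the equality in (4), and the inequality is Jensen's. Finally, (5) follows from $\mathrm{KL}(p\|p_{\theta,\pi})=-H(X)-\mathbb E\log p_{\theta,\pi}(X)$ and the definitions of $B$ and $\varepsilon(\theta)$. ∎

### A.4 Lower bounds

The code of a context encoder is accurate, because $\sum_iH(X_i\mid Z)\le\sum_iH(X_i\mid c_i(Z))=D\ell_M$. For any accurate $Z$, subadditivity gives $\mathbb E_{\mathcal M}H(X_{\mathcal R}\mid Z)\le(D-M)\ell_M$. By (2),

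$$
\mathbb E_{\mathcal M}H(X_{\mathcal M}\mid X_{\mathcal R},Z)=H(X\mid Z)-\mathbb E_{\mathcal M}H(X_{\mathcal R}\mid Z)\ge M\ell_M-\Gamma. \tag{A.3}
$$

Since $\mathbb E_{\mathcal M}H(X_{\mathcal M}\mid X_{\mathcal R})=M\ell_M-\tau$, we obtain

$$
0\le\mathbb E_{\mathcal M}I(Z;X_{\mathcal M}\mid X_{\mathcal R})\le\Gamma-\tau. \tag{A.4}
$$

In particular, $\Gamma\ge\tau$.

For the second part of Proposition 1, let $(X_1,X_2)\in\{\pm1\}^2$ have law $\mu(x)=(1+ax_1x_2)/4$ with $0<a<1$, and let the other tokens be constant. Put $I_0=I(X_1;X_2)>0$ and $s=(D-M)/(D-1)$. Then

$$
\tau=\frac{M(M-1)}{D(D-1)}I_0,\qquad D\ell_M=2\log2-2sI_0,\qquad B=(2s-1)I_0 .
$$

Let $\nu$ be any law on $\{\pm1\}^2$, with marginals $\nu_j$ and means $m_j$. Let $d_j$ be the KL divergence of $\nu_j$ from the uniform law, so that $d_j\ge m_j^2/2$ by Pinsker's inequality. The Gibbs variational principle gives

$$
\begin{aligned}
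\mathrm{KL}(\nu\|\mu)&=d_1+d_2+\mathrm{KL}(\nu\|\nu_1\otimes\nu_2)-\mathbb E_\nu\log(1+ax_1x_2)\\
&\ge d_1+d_2-\log(1+am_1m_2)\ \ge\ (1-a)(d_1+d_2).
\end{aligned}
$$

Apply this to the conditional laws given $Z$ and average. We get $I(X;Z)\ge(1-a)\big[I(X_1;Z)+I(X_2;Z)\big]$. If $Z$ is accurate, the bracket is at least $2sI_0$. Hence

$$
\Gamma=I(X;Z)-B\ge(1-2as)I_0\ge(1-2a)I_0 .
$$

It remains to take $a\le\eta/2$. ∎

## B Proof of Theorem 2

### B.1 An extremal latent variable

Fix the folds. For a variable $U$ jointly distributed with $Y$, define

$$
r_k(U)=I(U;Y_k\mid Y_{-k}),\qquad d_k(U)=I(Y_k;Y_{-k}\mid U).
$$

**Lemma 3.** *There is a finite-valued $U$ such that*

$$
r_k(U)+d_k(U)\le2\sum_{l\ne k}\delta_{kl}\qquad\text{for every }k, \tag{B.1}
$$

*and such that every conditional law $\mu=p(\cdot\mid U=u)$ satisfies, for all $\nu\ll\mu$,*

$$
\mathrm{KL}(\nu\|\mu)\le2\sum_{k=1}^N\big[\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu_{-k}\|\mu_{-k})\big]. \tag{B.2}
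$$

*Proof.* The function $\Phi(\mu)=H_\mu(Y)-2\sum_kH_\mu(Y_k\mid Y_{-k})$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Among all finite mixtures $p=\sum_u\alpha_u\mu_u$ with $\alpha_u>0$, one therefore minimizes $\sum_u\alpha_u\Phi(\mu_u)$. Let $U$ be its index. For any mixture with index $U$,

$$
\sum_u\alpha_u\Phi(\mu_u)=\Phi(p)+\Psi(U),\qquad\text{where}\quad\Psi(U)=2\sum_kr_k(U)-I(U;Y).
$$

Thus our $U$ minimizes $\Psi$ over all finite-valued variables.

To prove (B.1), fix $k$. Draw $U^*$ from the conditional law of the pair $(U,Y_k)$ given $Y_{-k}$, independently of $Y_k$ given $Y_{-k}$. Then $r_k(U^*)=0$, and

$$
I(U^*;Y)=I(U,Y_k;Y_{-k})=I(U;Y)-r_k(U)+d_k(U).
$$

For $l\ne k$, we use $H(U^*\mid Y)=H(U^*\mid Y_{-k})$ to obtain

$$
\begin{aligned}
r_l(U^*)&\le H(U^*\mid Y_{-kl})-H(U^*\mid Y_{-k})\\
&=I(U,Y_k;Y_l\mid Y_{-kl})=\delta_{kl}+r_l(U).
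\end{aligned}
$$

By minimality,

$$
0\le\Psi(U^*)-\Psi(U)\le2\sum_{l\ne k}\delta_{kl}-r_k(U)-d_k(U).
$$

To prove (B.2), split the component $\mu$ as $t\nu+(1-t)\nu^t$, where $\nu^t=(\mu-t\nu)/(1-t)$. This is a probability distribution for small $t>0$. Minimality gives

$$
\Phi(\mu)-t\Phi(\nu)-(1-t)\Phi(\nu^t)\le0. \tag{B.3}
$$

For the marginals on any set $S$ of folds,

$$
H(\mu_S)-tH(\nu_S)-(1-t)H(\nu^t_S)=t\,\mathrm{KL}(\nu_S\|\mu_S)+(1-t)\,\mathrm{KL}(\nu^t_S\|\mu_S),
$$

and the last term is $O(t^2)$. Since $\Phi(\mu)=H(\mu)-2\sum_k[H(\mu)-H(\mu_{-k})]$, dividing (B.3) by $t$ and letting $t\to0$ proves (B.2). ∎

### B.2 The encoder and its gap

Draw the folds and the sets $\mathcal R_k$ as in Algorithm 1, and let $U$ be given by Lemma 3 for those folds. Given $(Y,U)$, draw $W^1,\dots,W^N$ independently, with $W^k$ following the law of $Y_{-k}$ given $(Y_k,U)$. Set

$$
Z=\big(U,(F_k,\mathcal R_k,W^k_{\mathcal R_k})_{k\le N}\big).
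$$

By Lemma 1, this is a context encoder. With $W=(W^k)_k$, conditional independence gives

$$
I(W;Y\mid U)\le\sum_kI(W^k;Y_k\mid U)=\sum_kd_k(U).
$$

We also have $H(Y\mid U)\ge\sum_kH(Y_k\mid Y_{-k},U)$. Together these give

$$
H(Y\mid U,W)\ge\sum_k\big[H(Y_k\mid Y_{-k})-r_k(U)-d_k(U)\big].
$$

Average over the folds and use (B.1), (A.1) and (A.2). The result is $\Gamma\le N\tau+2N(N-1)\tau\le2N^2\tau$. The bound $\Gamma\ge\tau$ is (A.4).

### B.3 Control of the likelihood

The first inequality in (9) is data processing. For the second, fix the folds and the sets $\mathcal R_k$. Let $\bar\nu$ and $\bar p$ be the joint laws of $(Y,U)$ obtained by applying the same kernel $p(u\mid y)$ to $\nu$ and to $p$. Then $\mathrm{KL}(\bar\nu\|\bar p)=\mathrm{KL}(\nu\|p)$. Condition on $U$, apply (B.2) to each component, and use the chain rule and data processing:

$$
\begin{aligned}
\mathrm{KL}(\nu\|p)-\mathrm{KL}(\bar\nu_U\|\bar p_U)
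&\le2\sum_k\big[\mathrm{KL}(\bar\nu\|\bar p)-\mathrm{KL}(\bar\nu_{Y_{-k},U}\|\bar p_{Y_{-k},U})\big]\\
&\le2\sum_k\big[\mathrm{KL}(\nu\|p)-\mathrm{KL}(\nu_{\mathcal R_k}\|p_{\mathcal R_k})\big].
\end{aligned}
$$

Each $\mathcal R_k$ is a uniform set of size $D-M$, so each bracket in the last line has mean $\mathcal E(\nu\|p)$. The code $Z$ contains the folds and $U$, so $\mathbb E_F\,\mathrm{KL}(\bar\nu_U\|\bar p_U)\le\mathrm{KL}(\nu_Z\|p_Z)$. This proves (9).

For (10), put $\gamma(z)=\mathcal E(p(\cdot\mid z)\|p)$. Its mean under $p_Z$ is $\mathbb E_{\mathcal M}I(Z;X_{\mathcal M}\mid X_{\mathcal R})$, which is at most $\Gamma$ by (A.4). The map $\nu\mapsto\mathcal E(\nu\|p)$ is convex, because it averages KL divergences between $\nu(x)$ and $\nu(x_{\mathcal R})p(x_{\mathcal M}\mid x_{\mathcal R})$, both of which are linear in $\nu$. Jensen's inequality gives (10). ∎

## C Proofs of the remaining statements

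### C.1 Corollary 1

For any $Z$ and any mask, subadditivity of $H(X_{\mathcal R}\mid Z)$ gives

$$
\sum_{i\in\mathcal M}H(X_i\mid Z)-H(X_{\mathcal M}\mid X_{\mathcal R},Z)\le\mathrm{TC}(X\mid Z). \tag{C.1}
$$

We have $H(X_i\mid X_{\mathcal R})\le I(X_i;Z\mid X_{\mathcal R})+H(X_i\mid Z)$ and $H(X_{\mathcal M}\mid X_{\mathcal R})\ge H(X_{\mathcal M}\mid X_{\mathcal R},Z)$. Combining these with (C.1) yields $\tau\le A(Z)+\mathrm{TC}(X\mid Z)$.

Now let $Z$ be accurate. Then $\mathrm{TC}(X\mid Z)\le D\ell_M-H(X\mid Z)=\Gamma$. By subadditivity and (A.3),

$$
A(Z)\le M\ell_M-\mathbb E_{\mathcal M}H(X_{\mathcal M}\mid X_{\mathcal R},Z)\le\Gamma .
$$

With Theorem 1, this proves (6).

For (7), write $p(x_{\mathcal M}\mid x_{\mathcal R})=\sum_zp(z\mid x_{\mathcal R})\,p(x_{\mathcal M}\mid x_{\mathcal R},z)$. Joint convexity of the KL divergence bounds the left side of (7) by the average of the left side of (C.1), which is at most $\Gamma$.

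For (8), let $\Lambda=I(Z;X\mid U)$. For each mask,

$$
\Lambda=I(Z;X_{\mathcal R}\mid U)+I(Z;X_{\mathcal M}\mid X_{\mathcal R},U).
$$

Since $H(Z\mid X,U)=H(Z\mid X)$, the second term is at most $I(Z;X_{\mathcal M}\mid X_{\mathcal R})$. Its mean is at most $\Gamma$ by (A.4). For the first term, subadditivity and Han's (1978) inequality give, respectively,

$$
\mathbb E_{\mathcal M}H(X_{\mathcal R}\mid U)\le(1-\rho)\sum_iH(X_i\mid U),\qquad
\mathbb E_{\mathcal M}H(X_{\mathcal R}\mid Z,U)\ge(1-\rho)H(X\mid Z,U).
$$

Hence $\Lambda\le(1-\rho)\big[\mathrm{TC}(X\mid U)+\Lambda\big]+\Gamma$, which implies (8). ∎

### C.2 Proposition 2

A fold is refilled once in each call whose set $J$ contains it and has at least two elements. This happens at most $\lceil\log_2N\rceil$ times, and each refill takes one forward pass.

Compare the joint laws of the folds, the sets $\mathcal R_k$, the input and the refilled values under the two encoders. By the chain rule, their KL divergence is a sum over refills. Under the exact encoder, $(V_t,S^t_{-k_t})$ has law $p$ given the folds and the sets $\mathcal R_k$. A refill of fold $k$ therefore contributes

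$$
\mathbb E\Big[-\sum_{i\in F_k}\log q_\theta(X_i\mid X_{\mathcal R_k})\Big]-\mathbb E_FH(Y_k\mid Y_{-k}).
$$

Given $\mathcal R_k$, the fold $F_k$ is a uniform subset of $\mathcal R_k^c$ of size $b_k$. The first expectation thus equals $b_k(\ell_M+\varepsilon(\theta))$. By (A.1), the contribution is at most $b_k\varepsilon(\theta)+\tau$. Sum over the refills and apply data processing. ∎

### C.3 Corollary 2

Apply (9) to $\nu=p(\cdot\mid T=a)$ and average over $a$. This gives

$$
I(T;X)\le I(T;Z)+2N\,\mathbb E_{\mathcal M}I(T;X_{\mathcal M}\mid X_{\mathcal R}),
$$

which is the claim. ∎

## D Details for probabilistic PCA

For nondegenerate Gaussian $p$, the variables $(Y,V)$ of Appendix A are jointly nondegenerate Gaussian given the folds. All differential entropies in the proof of Theorem 1 are then finite. Its entropy estimates use only the chain rule and the fact that conditioning reduces entropy, so the theorem holds unchanged.

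Let the covariance be $LL^\top+\sigma^2\mathbb I$, with loading matrix $L\in\mathbb R^{D\times K}$. Given $X_{\mathcal R}$, the masked tokens have covariance $\sigma^2(\mathbb I+G)$, where

$$
G=L_{\mathcal M}\big(\sigma^2\mathbb I+L_{\mathcal R}^\top L_{\mathcal R}\big)^{-1}L_{\mathcal M}^\top
$$

is positive semidefinite of rank at most $K$. Using $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$,

$$
\tau=\tfrac12\,\mathbb E_{\mathcal M}\Big[\sum_{i\in\mathcal M}\log(1+G_{ii})-\log\det(\mathbb I+G)\Big]\le\tfrac14\,\mathbb E_{\mathcal M}\operatorname{tr}G^2 .
$$

Suppose that $K=1$ and $L_i^2=\beta\sigma^2$ for all $i$, with $\beta>0$. The only nonzero eigenvalue of $G$ is $M\beta/(1+(D-M)\beta)\le\rho/(1-\rho)$. This gives the bound on $\tau$ in Sec. 3.1. The bias is

$$
B=\tfrac12\log(1+D\beta)-\tfrac D2\log\Big(1+\frac{\beta}{1+(D-M)\beta}\Big).
$$

The subtracted term lies between $0$ and $1/(2(1-\rho))$, so $B=\tfrac12\log D+O(1)$.
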